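# Hardness of Rényi Regularized Optimal Transport between Product Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bresch and Stein showed that optimal transport (OT) regularized by the Rényi divergence of order $\alpha\in(0,1)$ interpolates between unregularized OT and Kullback-Leibler (KL) regularized OT. For product marginals in dimension $d$ and a cost that is a sum over the coordinates, both ends split into $d$ one-dimensional problems. In this paper, we prove that the problems in between are intractable for every fixed rational $\alpha$. We first consider the squared Euclidean cost, products of histograms on $\mathbb Z$ whose bins may be exponentially long, and an exponentially small regularization parameter $\varepsilon$. Here it is NP-hard to approximate the regularization error within $10^{-3}\alpha(1-\alpha)^2\varepsilon d$, while a closed formula approximates it within $2\varepsilon d/(1-\alpha)$. It is also NP-hard to decide whether a given Rényi ball contains an unregularized OT plan. We then show that for $\varepsilon=1$, Bernoulli marginals and a bounded weighted Hamming cost, computing polynomially many digits of the regularized value is #P-hard.

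## 1 Introduction

Optimal transport (OT) compares probability measures $\mu$ and $\nu$ through the cheapest way of coupling them. Since the work of Cuturi [2], it is commonly regularized by the KL divergence of the coupling to $\mu\otimes\nu$. Alternatives include the Tsallis entropy of Muzellec et al. [3] and the $f$-divergences of Terjék and González-Sánchez [4]. Sharp asymptotics of the regularization error for KL and power regularizers were recently obtained in [5].

Bresch and Stein [1] use the Rényi divergence of order $\alpha\in(0,1)$. Their value $\mathrm{OT}_{\varepsilon,\alpha}$ tends to the unregularized one for $\alpha\searrow0$ and to the KL regularized one for $\alpha\nearrow1$. They compute it by mirror descent on the full coupling matrix, whose size on a $d$-dimensional grid is exponential in $d$. At both ends of the interpolation, this matrix is unnecessary if the marginals are product measures and the cost is a sum over the coordinates. The Rényi problem is convex, and Rényi divergences, unlike Tsallis divergences, are additive on product measures [6]. One may therefore hope for an efficient algorithm along the whole interpolation.

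The known hardness results do not decide this question. Taşkesen et al. [7] prove that unregularized OT between a product measure and a two-point measure is #P-hard. However, their second marginal is not a product, and their problem can be approximated in pseudo-polynomial time. The NP-hardness results of Altschuler and Boix-Adserà [8] need many marginals, and those of Kovačević et al. [9] concern nonconvex objectives. Closest in spirit is the total variation distance between two product measures. Bhattacharyya et al. [10] show that computing it exactly is #P-hard, but it admits fully polynomial approximation schemes [11, 12, 13].

In this paper, we fix a rational $\alpha\in(0,1)$ and prove three results. The first two concern the squared Euclidean cost, products of histograms with possibly exponentially long bins, and exponentially small $\varepsilon$.

1. The normalized error $(\mathrm{OT}_{\varepsilon,\alpha}-\mathrm{OT})/\varepsilon$ can be approximated within $2d/(1-\alpha)$ in polynomial time (Theorem 2.1).
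2. Approximating it within $10^{-3}\alpha(1-\alpha)^2d$ is NP-hard (Theorem 3.1 and Corollary 3.1). The same holds for the threshold $\overline\gamma$ of [1, Prop. 2.2], the smallest level of a Rényi ball containing an OT plan. Unless P = NP, this threshold has no fully polynomial approximation scheme.
3. For $\varepsilon=1$, Bernoulli marginals and a bounded weighted Hamming cost, computing $\mathrm{OT}_{1,\alpha}$ with exponentially small error is #P-hard (Theorem 4.1).

On the hard instances, both ends of the interpolation can be computed in polynomial time to the accuracy in question.

The NP-hardness comes from the following observation. Even if each coordinate has a unique OT plan, the product problem has many, because the moves in different coordinates can be correlated. The KL divergence never profits from such correlations, but the Rényi divergence does. The profit is governed by a flow problem on a product of paths, in which we encode satisfiability.

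**Outline of the Paper** Section 2 introduces the problem and proves the approximation result. Section 3 contains the matching lower bound, and Section 4 treats Bernoulli marginals. Section 5 lists the cases left open. Three elementary estimates are proved in the appendix.

**Notation** All measures are finitely supported and identified with their weight functions. We write $\Pi(\mu,\nu)$ for the set of couplings, $Q:=\mu\otimes\nu$, and $(f\oplus g)(x,y):=f(x)+g(y)$. The number of ones in a binary vector $x$ is $|x|$. We set $\beta:=\alpha/(1-\alpha)$. The constants $C$ and those in $O(\cdot)$ depend only on $\alpha$. A *histogram* is a probability measure on $\mathbb Z$ given by a list of integer intervals and a constant rational weight on each, with all numbers written in binary.

## 2 Rényi regularized optimal transport between product measures

Throughout, $\mu=\bigotimes_{i=1}^d\mu_i$, $\nu=\bigotimes_{i=1}^d\nu_i$ and $c(x,y)=\sum_{i=1}^dc_i(x_i,y_i)$. We put $Q_i:=\mu_i\otimes\nu_i$ and $\mathrm{OT}:=\min_{\pi\in\Pi(\mu,\nu)}\langle c,\pi\rangle$. The minimizers are called OT plans.

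**Definition 2.1** (Rényi regularized OT [1]). For $\pi\in\Pi(\mu,\nu)$ and a set $\mathcal E$ of pairs, let
$$I(\pi;\mathcal E):=\sum_{(x,y)\in\mathcal E}\pi(x,y)^\alpha Q(x,y)^{1-\alpha},$$
and write $I(\pi)$ for the sum over all pairs. With $\mathrm R_\alpha(\pi\mid Q):=-\frac1{1-\alpha}\ln I(\pi)$, set
$$\mathrm{OT}_{\varepsilon,\alpha}:=\min_{\pi\in\Pi(\mu,\nu)}\langle c,\pi\rangle+\varepsilon \mathrm R_\alpha(\pi\mid Q).$$

**Definition 2.2** (Normalized error). For $\varepsilon>0$ let
$$\Delta_{\varepsilon,\alpha}:=\frac{\mathrm{OT}_{\varepsilon,\alpha}-\mathrm{OT}}{\varepsilon},\qquad \Delta_{0,\alpha}:=\overline\gamma:=\min\{\mathrm R_\alpha(\pi\mid Q):\pi\text{ is an OT plan}\}.$$

Both definitions extend to order one with $\mathrm R_1:=\mathrm{KL}$. Clearly $\Delta_{\varepsilon,\alpha}\le\overline\gamma$. The Rényi ball $\{\pi\in\Pi(\mu,\nu):\mathrm R_\alpha(\pi\mid Q)\le\gamma\}$ contains an OT plan if and only if $\gamma\ge\overline\gamma$. These are the levels at which the Rényi-OT premetric of [1] equals the Wasserstein distance.

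By Hölder's inequality, every positive function $w$ satisfies
$$I(\pi;\mathcal E)\le\Big(\sum_{\mathcal E}\pi w\Big)^\alpha\Big(\sum_{\mathcal E}Qw^{-\beta}\Big)^{1-\alpha}.\tag{1}$$
In particular, $I(\pi;\mathcal E)\le\pi(\mathcal E)^\alpha Q(\mathcal E)^{1-\alpha}$.

### 2.1 The Two Ends of the Interpolation

The following fact is well known.

**Proposition 2.1** (Additivity). *We have $\mathrm{OT}(\mu,\nu)=\sum_i\mathrm{OT}(\mu_i,\nu_i)$ and $\Delta_{\varepsilon,1}(\mu,\nu)=\sum_i\Delta_{\varepsilon,1}(\mu_i,\nu_i)$ for all $\varepsilon\ge0$.*

*Proof.* Let $\pi_i\in\Pi(\mu_i,\nu_i)$ be the law of $(x_i,y_i)$ under $\pi$. Then $\langle c,\pi\rangle=\sum_i\langle c_i,\pi_i\rangle$ and $\mathrm{KL}(\pi\mid Q)\ge\sum_i\mathrm{KL}(\pi_i\mid Q_i)$, with equality for $\pi=\bigotimes_i\pi_i$. ∎

### 2.2 An Approximation by One-Dimensional Quantities

The next lemma reduces lower bounds on $\Delta_{\varepsilon,\alpha}$ to nearly optimal plans.

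**Lemma 2.1.** *Let $\Gamma$ be a set of pairs such that*
$$\langle c,\pi\rangle\ge\mathrm{OT}+2\pi(\Gamma^c)\qquad\text{for all }\pi\in\Pi(\mu,\nu).\tag{2}$$
*Let $\tau>0$, and suppose that $\mathrm R_\alpha(\pi\mid Q)\ge\gamma$ for every coupling with $\pi(\Gamma^c)\le\tau$. Then $\Delta_{\varepsilon,\alpha}\ge\gamma$ for all $\varepsilon\ge0$ with $\varepsilon\gamma\le2\tau$.*

*Proof.* OT plans satisfy $\pi(\Gamma^c)=0$, which settles $\varepsilon=0$. For $\varepsilon>0$, every coupling either pays at least $\varepsilon\gamma$ for the regularizer or has transport cost at least $\mathrm{OT}+2\tau$. ∎

**Theorem 2.1** (Approximation with error linear in $d$). *Let all $\mu_i,\nu_i$ be supported in $\mathbb Z$ and $c(x,y)=\|x-y\|_2^2$. Set*
$$S_i:=\sum_{z\in\mathbb Z}\big(\mu_i(z)^{2-\alpha}+\nu_i(z)^{2-\alpha}\big),\qquad\Lambda:=-\frac1{1-\alpha}\sum_{i=1}^d\ln S_i .$$
*Then $|\Delta_{\varepsilon,\alpha}-\Lambda|\le\frac{\ln5}{1-\alpha}\,d$ for all $\varepsilon\ge0$ with*
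$$\varepsilon\Lambda\le2e^{-\Lambda/\beta}.\tag{3}$$

For histograms, $\Lambda$ is polynomially bounded in the input size and can be evaluated to any number of digits in polynomial time.

*Proof.* 1. We recall the north-west corner rule [14]. Fix $i$ and order the atoms of $\mu_i$ and of $\nu_i$. The monotone coupling $\pi_i$ is carried by a staircase $\Gamma_i$. This is a path from the pair of smallest atoms to the pair of largest atoms, in which every step advances exactly one entry to the next atom.

Choose $f,g$ such that $r:=c_i-f\oplus g$ vanishes on $\Gamma_i$. If the staircase steps from $(x,\bar y)$ to $(x^+,\bar y)$, then
$$r(x^+,y)-r(x,y)=2(x^+-x)(\bar y-y).$$
So $r(\cdot,y)$ falls by at least $2$ per step before it meets the staircase and rises by at least $2$ per step afterwards. Hence $r\ge2$ off $\Gamma_i$. It follows that $\bigotimes_i\pi_i$ is an OT plan and that (2) holds for $\Gamma:=\prod_i\Gamma_i$.

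2. Since $\pi_i(x,y)\le\nu_i(y)$, we have $\pi_i(x,y)^\alpha Q_i(x,y)^{1-\alpha}\ge\pi_i(x,y)\mu_i(x)^{1-\alpha}$. Together with the symmetric estimate, this gives $I(\bigotimes_i\pi_i)\ge2^{-d}\prod_iS_i$. This proves the upper bound on $\Delta_{\varepsilon,\alpha}$.

3. Let $w_i(x,y):=\max\{\mu_i(x),\nu_i(y)\}^{1-\alpha}$, so that $Q_iw_i^{-\beta}=\min\{\mu_i(x),\nu_i(y)\}\,w_i$. View $\Gamma_i$ as a bipartite graph and assign each edge to its heavier endpoint. All neighbors of an atom, except the two outermost ones, exchange their entire mass with it. Hence the neighbors that are no heavier than the atom have at most three times its mass in total. Therefore
$$\sum_{\Gamma_i}Q_iw_i^{-\beta}\le3S_i .$$
Put $a_i(x):=\max\{w_i(x,y):(x,y)\in\Gamma_i\}$. Then $\mu_i(x)a_i(x)$ is either $\mu_i(x)^{2-\alpha}$ or a term of the last sum with first entry $x$. Thus $\langle a_i,\mu_i\rangle\le4S_i$.

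For $w:=\prod_iw_i$, every coupling satisfies $\sum_\Gamma\pi w\le\prod_i\langle a_i,\mu_i\rangle$, because $\mu$ is a product. Now (1) yields
$$I(\pi)\le4^d\prod_iS_i+\pi(\Gamma^c)^\alpha .$$
If $\pi(\Gamma^c)\le e^{-\Lambda/\beta}$, the right-hand side is at most $5^d\prod_iS_i$. Lemma 2.1 gives the lower bound. ∎

## 3 A matching lower bound

In this section, we show that no polynomial time algorithm improves the order $d$ in Theorem 2.1, unless P = NP. The cost is $c(x,y)=\|x-y\|_2^2$.

**Theorem 3.1** (Gap reduction). *Fix a rational $\alpha\in(0,1)$. From a formula in conjunctive normal form one can compute in polynomial time histograms $\mu_1,\nu_1,\dots,\mu_d,\nu_d$, an integer $\gamma$ and a rational $\varepsilon_0>0$ such that, for all $\varepsilon\in[0,\varepsilon_0]$:*

1. *if the formula is satisfiable, then $\Delta_{\varepsilon,\alpha}\le\gamma$;*
2. *otherwise, $\Delta_{\varepsilon,\alpha}\ge\gamma+\frac{1}{400}\alpha(1-\alpha)^2d$.*

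### 3.1 Unit-Step Marginals

**Definition 3.1** (Unit-step marginals). Let $s_i,j_i\colon\mathbb Z\to[0,\infty)$ be finitely supported with $\sum_z(s_i(z)+j_i(z))=1$. Define the plan $\pi_i^0(z,z):=s_i(z)$, $\pi_i^0(z,z+1):=j_i(z)$. We call its marginals
$$\mu_i(z)=s_i(z)+j_i(z),\qquad\nu_i(z)=s_i(z)+j_i(z-1)$$
*unit-step marginals*.

From now on, let $\pi^0:=\bigotimes_i\pi_i^0$ and $\Gamma:=\{(x,y):y-x\in\{0,1\}^d\}$. We have
$$c(x,y)=\sum_i(y_i-x_i)+\sum_i(y_i-x_i)(y_i-x_i-1).$$
The first sum has the same integral under all couplings. The second vanishes on $\Gamma$ and is at least $2$ elsewhere. Hence (2) holds, the OT plans are exactly the couplings carried by $\Gamma$, and $\mathrm{OT}=\sum_{i,z}j_i(z)$.

For small $\varepsilon$, the KL regularized problem is explicit as well.

**Proposition 3.1** (KL regularization for unit-step marginals). *If $\mu_i$ and $\nu_i$ each have at most $N_i$ atoms, then*
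$$0\le\sum_i\mathrm{KL}(\pi_i^0\mid Q_i)-\Delta_{\varepsilon,1}\le\frac\varepsilon4\sum_iN_i^4\qquad\text{for all }\varepsilon\ge0 .$$

*Proof.* See Appendix A. ∎

The next two lemmas adapt the classical use of cuts and flows in transportation problems. Call $U\subset\mathbb Z^d$ *closed* if $x\in U$, $(x,y)\in\Gamma$ and $\nu(y)>0$ imply $y\in U$.

**Lemma 3.1** (Cuts). *If $U$ is closed, then every coupling satisfies*
$$\pi(U^c\times U)\le\nu(U)-\mu(U)+\pi(\Gamma^c).$$

*Proof.* We have $\nu(U)-\mu(U)=\pi(U^c\times U)-\pi(U\times U^c)$ and $\pi(U\times U^c)\le\pi(\Gamma^c)$. ∎

With the unit vectors $e_i$, define
$$s(z):=\pi^0(z,z)=\prod_ls_l(z_l),\qquad\kappa(z,i):=\pi^0(z,z+e_i)=j_i(z_i)\prod_{l\ne i}s_l(z_l).$$
A *flow* from a measure $\rho$ to a measure $\rho'$ is a real function $\phi$ such that $\sum_i\big(\phi(z-e_i,i)-\phi(z,i)\big)=\rho'(z)-\rho(z)$ for all $z$.

**Lemma 3.2** (Flows). *Assume $j_i\le s_i/(2d)$ for all $i$. Let $\sigma\ge0$ be a measure on $\Gamma$ with marginals $\sigma_1,\sigma_2$, where $\sigma_1\le s/2$. If there is a flow $\phi$ from $\sigma_2$ to $\sigma_1$ with $|\phi|\le\kappa$, then some OT plan satisfies $\pi\ge\sigma$.*

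*Proof.* Set
$$\pi:=\pi^0+\sigma+\sum_{z,i}\phi(z,i)\,\delta_{(z,z+e_i)}-\sum_z\Big(\sigma_1(z)+\sum_i\phi(z,i)\Big)\delta_{(z,z)} .$$
This measure is carried by $\Gamma$. Its first marginal is $\mu$ by construction, and its second is $\nu$ by the flow equation. Finally, $\pi-\sigma\ge0$, because $\kappa+\phi\ge0$ and $\sigma_1(z)+\sum_i\kappa(z,i)\le s(z)$. ∎

### 3.2 The Construction

By adding unused variables and repeating clauses, we may assume that the formula has $n$ variables and $n$ clauses, where $n$ is even and sufficiently large in terms of $\alpha$. Set
$$h:=\Big\lceil\frac4{1-\alpha}\Big\rceil,\qquad K:=2^{n^2},\qquad m:=h^3n^2,\qquad d:=n+m,$$
$$\theta_0:=K^{-h},\qquad\theta_\ell:=K^{-h-2n\ell-1}\quad(1\le\ell\le n),\qquad\theta:=\theta_{n+1}:=K^{-h-2n(n+1)} .$$
We write $a\lesssim b$ if $a\le n^{Cn}b$. Such factors are negligible against any fixed positive power of $K$.

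For $t\in\{0,1\}$ and $1\le\ell\le n$, let $A_{i,t}(\ell):=1$ if setting variable $i$ to $t$ satisfies clause $\ell$, and $A_{i,t}(\ell):=0$ otherwise. Put $A_{i,t}(0):=A_{i,t}(n+1):=0$.

**Variable coordinates.** For $i\le n$, the support of $s_i$ consists of two integer intervals, the *chains* $(i,0)$ and $(i,1)$, separated by an empty site. Each chain is divided from right to left into *levels* $0,1,\dots,n+1$. The function $s_i$ is constant on each level, and its sum over level $\ell$ of chain $(i,t)$ is
$$M_{i,t}(\ell):=b_iK^{2\ell+A_{i,t}(\ell)} .$$
Level $0$ is a single site, the *head*. For $0\le\ell\le n$, every site of level $\ell+1$ has
$$s_i=\theta_\ell M_{i,t}(\ell),\tag{4}$$
so the number of sites in that level is a power of $K$. We set $j_i:=0$ at the two heads and $j_i:=s_i/(2d)$ elsewhere. The rational number $b_i\le1$ normalizes the total mass to one. From one level to the next, the weight of a single site decreases, while the total $M_{i,t}$ grows by a factor of at least $K$.

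**Gate coordinates.** For $n<i\le d$, let $s_i(0)=s_i(1):=(1-\theta)/2$ and $j_i(0):=\theta$, with all other values zero. For large $n$ we have $j_i\le s_i/(2d)$ and $(1\pm\theta)^m\in[\frac12,2]$. We write points as $x=(x',x'')\in\mathbb Z^n\times\{0,1\}^m$.

All $\mu_i,\nu_i$ are histograms with $O(n)$ bins, described by numbers with $O(n^4)$ bits.

Let $B:=\prod_{i\le n}b_i$ and $F:=BK^{-h}$. An assignment $t\in\{0,1\}^n$ selects one chain in each variable coordinate. Once $t$ is fixed, we write $M_i:=M_{i,t_i}$ and denote by $z^*\in\mathbb Z^n$ the vector of selected heads. The formula enters through the identity
$$\theta_\ell\prod_{i\le n}M_i(\ell)=\begin{cases}F,&\ell\in\{0,n+1\},\\ FK^{\sum_iA_{i,t_i}(\ell)-1},&1\le\ell\le n.\end{cases}\tag{5}$$
For $1\le\ell\le n$, this is at least $F$ if $t$ satisfies clause $\ell$, and it equals $F/K$ otherwise.

The idea is that $I$ rewards mass on pairs where the variable coordinates sit at heads and many gates switch from $0$ to $1$. Such mass needs a return flow, which can cross the gates at full strength only after spreading over the last level. The quantity (5) is the capacity for leaving level $\ell$ on the way there.

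To describe the reward, define
$$P_r:=2^{-m}\binom mr,\qquad\overline P_r:=\sum_{r'\ge r}P_{r'},\qquad G_k:=2^{-m-k}\binom mk,\qquad p_k:=\Big\lfloor\frac{m-k}2\Big\rfloor,$$
$$Y:=\max_{1\le k\le m}(FP_{p_k})^\alpha(B^2G_k)^{1-\alpha}.$$

**Lemma 3.3** (Gate estimates). *For $0\le p<q\le m$ we have $P_p\overline P_q\lesssim P_{p_{q-p}}^2$. Moreover,*
$$B^{2-\alpha}2^{-m(1-\alpha)}\lesssim Y/K.\tag{6}$$

**Lemma 3.4** (Chain estimates). *Let $i\le n$ and $\Gamma_i:=\{(x,y):y-x\in\{0,1\}\}$. Let $\Gamma_i^\circ$ be $\Gamma_i$ without the two pairs $(z,z)$ where $z$ is a head. Then $s_i\le\mu_i,\nu_i\le2s_i$ and*
$$Q_i(\Gamma_i^\circ)\le Cn\,b_i^2K^{3-h},\qquad Q_i(\Gamma_i)\le Cn\,b_i^2,\qquad\sum_{\Gamma_i}\mu_i(x)\nu_i(y)^{1-\alpha}\le Cn\,b_i^{2-\alpha}.$$

Both lemmas are proved in Appendix A.

### 3.3 Satisfiable Formulas

**Proposition 3.2.** *If the formula is satisfiable, then some OT plan satisfies $I(\pi)\gtrsim Y$.*

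*Proof.* Fix a satisfying assignment and an index $k$ attaining $Y$. Let $p:=p_k$, $q:=p+k$ and
$$\mathcal E^*:=\{(x,y)\in\Gamma:x'=y'=z^*,\ |x''|=p,\ |y''|=q\}.$$
This set has $\binom mk\binom{m-k}p\ge\binom mk2^{m-k}/(m+1)$ elements, and $Q$ is constant on it. Hence $Q(\mathcal E^*)\gtrsim B^2G_k$.

Put $J:=2n(n+1)+m$ and $\omega:=1/(4dJ)$. Let $\sigma$ be uniform on $\mathcal E^*$ with total mass $\omega FP_p$. Any coupling $\pi\ge\sigma$ satisfies
$$I(\pi)\ge\sigma(\mathcal E^*)^\alpha Q(\mathcal E^*)^{1-\alpha}\gtrsim Y,$$
so it suffices to verify the assumptions of Lemma 3.2.

Let $u_{i,\ell}$ be the uniform distribution on level $\ell$ of the selected chain $i$. Let $v_r$ be the uniform distribution on $\{|x''|=r\}$, and set $s'':=((1-\theta)/2)^m\ge2^{-m-1}$. Since $q\le m-p$, we have $P_r\ge P_p$ for $p\le r\le q$. Thus, pointwise,
$$u_{i,\ell}\le\frac{s_i}{M_i(\ell)},\qquad P_p\,v_r\le2^{-m}\le2s''\quad(p\le r\le q).\tag{7}$$
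The marginals of $\sigma$ are $\sigma_1=\omega FP_p\,\delta_{z^*}\otimes v_p$ and $\sigma_2=\omega FP_p\,\delta_{z^*}\otimes v_q$. By (7), $\sigma_1\le2\omega K^{-h}s\le s/2$.

We transform $\sigma_2$ into $\sigma_1$ by at most $J$ moves. Each move changes one factor of the current product measure. Its flow is a flow in that factor, multiplied by the other factors and by $\omega FP_p$.

1. For $\ell=0,\dots,n$, and for each $\ell$ successively for $i=1,\dots,n$, replace $u_{i,\ell}$ by $u_{i,\ell+1}$. The one-dimensional flow has modulus at most one and uses only edges inside the union of these two levels. By (4), these edges have $j_i\ge\theta_\ell M_i(\ell)/(2d)$. Every other variable factor is $u_{l,\ell}$ or $u_{l,\ell+1}$, hence at most $s_l/M_l(\ell)$. By (7) and (5), the flow of this move satisfies
$$|\phi|\le\frac{4d\,\omega F}{\theta_\ell\prod_lM_l(\ell)}\,\kappa\le\frac\kappa J .$$

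2. For $r=q-1,\dots,p$, replace $v_{r+1}$ by $v_r$, spreading the flow evenly over the edges between these two layers of the cube. Each edge carries at most $2^{-m}/P_r$. On these edges $\kappa\ge\theta s''\prod_{l\le n}s_l$, so
$$|\phi|\le\frac{2\omega F}{\theta\prod_lM_l(n+1)}\,\kappa\le\frac\kappa J .$$

3. Undo the moves of step 1 in reverse order, now with gate factor $v_p$. The same bounds hold.

The sum of these flows goes from $\sigma_2$ to $\sigma_1$ and has modulus at most $\kappa$. ∎

### 3.4 Unsatisfiable Formulas

Set $\tau:=(B^22^{-m}K^{-h-1})^{\lceil1/\alpha\rceil}$. Then $\tau\le FP_r/K$ for every $0\le r\le m$, and $\tau^\alpha\lesssim Y/K$ by (6).

**Proposition 3.3.** *If the formula is unsatisfiable, then every coupling with $\pi(\Gamma^c)\le\tau$ satisfies $I(\pi)\lesssim K^{-\alpha/2}Y$.*

*Proof.* We split the pairs with $Q>0$ into three classes.

1. *Pairs outside $\Gamma$.* By (1), they contribute at most $\tau^\alpha\lesssim Y/K$.

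2. *Pairs in $\Gamma$ with $x''=y''$.* Using $\pi(x,y)\le\mu(x)$, we bound each term by $\mu(x)\nu(y)^{1-\alpha}$. The resulting sum factorizes over the coordinates. By Lemma 3.4 and (6), it is $\lesssim B^{2-\alpha}2^{-m(1-\alpha)}\lesssim Y/K$.

3. *Pairs in $\Gamma$ with $x''\ne y''$.* Since the chains are separated, $x'$ and $y'$ lie in the chains selected by one assignment $t$. Fix $t$ and $0\le p<q\le m$, and put $k:=q-p$. Let $\mathcal E$ be the set of such pairs with $|x''|=p$ and $|y''|=q$. Split it into the part $\mathcal E^*$ where $x'=y'=z^*$ and the remainder $\mathcal E^\circ$. Lemma 3.4 gives
$$Q(\mathcal E^*)\lesssim B^2G_k,\qquad Q(\mathcal E^\circ)\lesssim K^{3-h}B^2G_k.\tag{8}$$

To bound the mass of $\pi$ on these sets, let $T_i(\ell)$ be the union of the levels $0,\dots,\ell$ of chain $(i,t_i)$. For $1\le r\le m$, the set
$$U(\ell,r):=\prod_{i\le n}T_i(\ell)\times\{|x''|\ge r\}$$
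is closed. Its variable factors satisfy $\nu_i(T_i(\ell))\le4M_i(\ell)$ and
$$\nu_i(T_i(\ell))-\mu_i(T_i(\ell))=\begin{cases}\theta_\ell M_i(\ell)/(2d),&\ell\le n,\\0,&\ell=n+1.\end{cases}$$
The $\nu$-mass of its gate factor is at most $2\overline P_r$ and exceeds the $\mu$-mass by
$$\int_{(1-\theta)/2}^{(1+\theta)/2}m\binom{m-1}{r-1}\xi^{r-1}(1-\xi)^{m-r}\,\mathrm d\xi\le4m\theta\min\{P_{r-1},P_r\}.$$
We expand $\nu(U)-\mu(U)$ as a telescoping sum over these $n+1$ factors. For $\ell=n+1$, identity (5) gives
$$\nu(U(n+1,r))-\mu(U(n+1,r))\lesssim F\min\{P_{r-1},P_r\}.$$
Every pair in $\mathcal E$ enters $U(n+1,r)$, both for $r=p+1$ and for $r=q$. Lemmas 3.1 and 3.3 therefore yield
$$\pi(\mathcal E)\lesssim F\min\{P_p,P_q\}\lesssim FP_{p_k}.\tag{9}$$

Now let $\ell$ be a clause violated by $t$. Since $\theta\le\theta_\ell$, the same expansion and (5) give
$$\nu(U(\ell,q))-\mu(U(\ell,q))\lesssim\overline P_q\,\theta_\ell\prod_iM_i(\ell)=F\overline P_q/K .$$
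Every pair in $\mathcal E^*$ enters $U(\ell,q)$, so $\pi(\mathcal E^*)\lesssim F\overline P_q/K$. By (9), also $\pi(\mathcal E^*)\lesssim FP_p$. Taking the geometric mean and using Lemma 3.3, we obtain
$$\pi(\mathcal E^*)\lesssim K^{-1/2}FP_{p_k}.\tag{10}$$

We insert (8), (9) and (10) into (1). As $(1-\alpha)(h-3)\ge1$, this gives
$$I(\pi;\mathcal E^*)\lesssim K^{-\alpha/2}Y,\qquad I(\pi;\mathcal E^\circ)\lesssim Y/K .$$
Summing over the at most $2^n(m+1)^2$ triples $(t,p,q)$ yields the assertion. ∎

### 3.5 Consequences

*Proof of Theorem 3.1.* Let $\gamma_*:=-\frac{\ln Y}{1-\alpha}$. By Proposition 3.2, satisfiable formulas give $\Delta_{\varepsilon,\alpha}\le\overline\gamma\le\gamma_*+Cn\ln n$. We compute in polynomial time an integer $\gamma$ that is at least this bound and exceeds it by at most $2$.

For unsatisfiable formulas, Proposition 3.3 shows that every coupling with $\pi(\Gamma^c)\le\tau$ satisfies
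$$\mathrm R_\alpha(\pi\mid Q)\ge\gamma+\frac{\alpha\ln2}{2(1-\alpha)}\,n^2-O(n\ln n).$$
We have $d=h^3n^2+n$, $h<5/(1-\alpha)$ and $\frac{\ln2}{250}>\frac1{400}$. For large $n$, the right-hand side is thus at least $\gamma+\frac1{400}\alpha(1-\alpha)^2d$. Lemma 2.1 concludes the proof with $\varepsilon_0:=2\tau/(\gamma+d)$, a number with polynomially many bits. ∎

**Corollary 3.1** (NP-hardness). *Fix a rational $\alpha\in(0,1)$ and consider products of histograms with the squared Euclidean cost.*

1. *It is NP-hard to approximate $\Delta_{\varepsilon,\alpha}$ within $10^{-3}\alpha(1-\alpha)^2d$. This holds for $\varepsilon=0$, and also when $\varepsilon>0$ is a rational input satisfying (3).*
2. *It is NP-hard to decide whether the Rényi ball of a given level contains an OT plan.*
3. *Unless P = NP, there is no fully polynomial time approximation scheme for $\overline\gamma$.*

*Proof.* Since $\Lambda$ is polynomially bounded, we can choose $\varepsilon\in(0,\varepsilon_0]$ with polynomially many bits that satisfies (3). The first two claims now follow from Theorem 3.1. By Theorem 2.1, $\overline\gamma$ is polynomially bounded, so an approximation scheme would achieve the additive error in the first claim. ∎

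**Remark 3.1** (Comparison with the two ends). On the constructed instances, $\mathrm{OT}$ is explicit. Hence approximating $\mathrm{OT}_{\varepsilon,\alpha}$ itself within $10^{-3}\alpha(1-\alpha)^2\varepsilon d$ is NP-hard. We may also require $\varepsilon\sum_iN_i^4\le2^{-d}$. Then Proposition 3.1 gives $\mathrm{OT}_{\varepsilon,1}$ within $2^{-d}\varepsilon$ in polynomial time.

## 4 Bernoulli marginals at fixed regularization

Section 3 uses exponentially long bins and an exponentially small $\varepsilon$. If exponentially high accuracy is required, neither is needed. The notation in this section is independent of that in Section 3.

**Theorem 4.1** (#P-hardness). *Fix a rational $\alpha\in(0,1)$. The following problem is #P-hard under polynomial time Turing reductions. The input is a product $\mu$ of $\mathrm{Bernoulli}(\frac12)$ and $\mathrm{Bernoulli}(\frac14)$ distributions on $\{0,1\}^d$, positive rational weights with $\sum_iw_i\le3\beta$, and an integer $k$ in unary. The task is to compute $\mathrm{OT}_{1,\alpha}(\mu,\mu)$ within $2^{-k}$ for the cost $c(x,y)=\sum_iw_i|x_i-y_i|$.*

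On these instances $\mathrm{OT}=0$, and $\mathrm{OT}_{1,1}$ is a sum of $2\times2$ problems, each solved by a quadratic equation.

We use two known results. The first is the dual formulation [1, Thm. 2.5], which for marginals of full support on a finite space reads
$$\mathrm{OT}_{1,\alpha}=\beta-\beta\ln\beta+\sup_{f\oplus g<c}\Big\{\langle f\oplus g,Q\rangle-\ln\big\langle(c-f\oplus g)^{-\beta},Q\big\rangle\Big\}.\tag{11}$$
Its objective is concave, since mixtures of log-convex functions are log-convex. The second is the #P-hardness of #Knapsack, the problem of counting the $x\in\{0,1\}^n$ with $a\cdot x\le T$ for given nonnegative integers $a_i$ and $T$; see [7, Sec. 2]. The idea of reading off such a count from a one-parameter family of transport problems is taken from [7].

*Proof.* **1. The counting problem.** Let $\rho:=\mathrm{Bernoulli}(\frac14)^{\otimes n}$. Given a knapsack instance, set $A:=1+\sum_ia_i$, assume $T<A$, and put $\tilde a_i:=a_i+A$. Then
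$$\{x:|x|=l,\ a\cdot x\le T\}=\{x:lA\le\tilde a\cdot x\le lA+T\},$$
and $\rho$ is constant on this set. It therefore suffices to evaluate the distribution function of $a\cdot x$ under $\rho$ for positive integers $a_i$.

Let $W:=\sum_ia_i$, $\varphi(x):=a\cdot x/(2W)$ and $H(b):=\mathbb E(b-\varphi)_+$. For integers $0\le l\le W$,
$$\rho(a\cdot x\le l)=2W\Big(H\big(\tfrac{l+1}{2W}\big)-H\big(\tfrac l{2W}\big)\Big),$$
which is an integer multiple of $4^{-n}$. So it suffices to evaluate $H$ on $[0,1]$ within $\delta:=4^{-n}/(16W)$.

**2. A quadratic problem.** Let $x,y\sim\rho$ be independent and
$$D(x,y):=\sum_i\frac{a_i}W|x_i-y_i|=\tfrac18+\varphi(x)+\varphi(y)+\chi(x,y).$$
Here $\chi:=-2\sum_i\frac{a_i}W(x_i-\frac14)(y_i-\frac14)$ is orthogonal to all functions of $x$ alone or of $y$ alone.

Fix $\varkappa\in[\frac1{2\alpha},\frac1\alpha]$. For $v\colon\{0,1\}^n\to[0,\infty)$ and $\zeta:=D+v\oplus v$, define
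$$\begin{aligned}q_\lambda(v)&:=2\lambda\,\mathbb Ev-\varkappa\,\mathbb E\zeta^2+\tfrac12(\mathbb E\zeta)^2\\&=2\lambda\,\mathbb Ev-2\varkappa\operatorname{Var}(v+\varphi)-(\varkappa-\tfrac12)(\tfrac38+2\,\mathbb Ev)^2-\varkappa\,\mathbb E\chi^2,\end{aligned}$$
and $G(\lambda):=\max_{v\ge0}q_\lambda(v)$. The function $q_\lambda$ is strongly concave in $L^2(\rho)$, with a modulus depending only on $\alpha$. Consider $v_b:=(b-\varphi)_+$ and
$$\lambda=\lambda(b):=2\varkappa b+2(\varkappa-1)H(b)+\tfrac\varkappa2-\tfrac38.\tag{12}$$
The $L^2(\rho)$-gradient of $q_\lambda$ at $v_b$ is $-4\varkappa(\varphi-b)_+$. It is nonpositive and vanishes where $v_b>0$, so $v_b$ is the maximizer.

The slope of (12) lies between $2\varkappa$ and $4\varkappa-2>0$. Hence $\lambda(\cdot)$ is an increasing bi-Lipschitz bijection of $\mathbb R$, whose inverse we denote by $b(\cdot)$. By Danskin's theorem, $G'(\lambda)=2H(b(\lambda))$, and this derivative is Lipschitz.

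Suppose that we can evaluate $G$ within $O(\eta)$ for $|\lambda|\le C$. A difference quotient with step $\sqrt\eta$ then gives $H(b(\lambda))$ within $O(\sqrt\eta)$, and (12) gives $b(\lambda)$ to the same accuracy. Bisection in $\lambda$ yields $H(b)$ within $O(\sqrt\eta)$ for any prescribed $b\in[0,1]$, using $O(\log\frac1\eta)$ evaluations.

We choose $\eta=2^{-k_0}$, where the even integer $k_0$ exceeds $3\log_2\frac1\delta$ by a sufficiently large constant. Then this error is below $\delta$. It remains to evaluate $G$ for one admissible value of $\varkappa$.

**3. The transport problem.** Let $m:=\lceil3(1+\beta)k_0\rceil$, let $Z$ be $2/m$ times a $\mathrm{Binomial}(m,\frac12)$ variable, and put
$$M_l:=\mathbb E\big[Z^{-\beta-l};Z>0\big],\qquad l=0,1,2,3.$$
Since $Z\ge2/m$ whenever $Z>0$, Hoeffding's inequality shows that $M_l\to1$ as $m\to\infty$. For $|\lambda|\le C$ set
$$\varkappa:=\frac{M_0M_2}{2\alpha M_1^2},\qquad r:=\frac{\beta M_1}{M_0(1+\eta\lambda)} .$$
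Then $\varkappa\ge\frac1{2\alpha}$ by the Cauchy–Schwarz inequality, and $\varkappa\le\frac1\alpha$ because $m$ is large.

Take $\mu:=\rho\otimes\mathrm{Bernoulli}(\frac12)^{\otimes m}$. Give the first $n$ coordinates the weights $\eta a_i/W$ and the others the weight $2r/m$. The weights sum to $2r+\eta$, which is close to $2\beta$. Under $Q$, the cost is $\eta D+rZ$, with $Z$ independent of the first $n$ coordinates.

The problem (11) is invariant under exchanging $f$ and $g$, and under flipping any of the last $m$ coordinates in both. By concavity we may restrict it to $f=g=-u$, where $u$ depends only on the first $n$ coordinates. The constraint then reads $u>0$, and the objective is
$$\Phi(u):=-2\,\mathbb Eu-\ln\mathbb E\,(rZ+\eta D+u\oplus u)^{-\beta}.$$
Let $\Psi\ge\Phi$ be the concave function on $\{u\ge0\}$ obtained by restricting the last expectation to $Z>0$. For $z\ge0$, Taylor's formula gives
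$$\mathbb E\big[(rZ+z)^{-\beta};Z>0\big]=r^{-\beta}M_0\Big(1-(1+\eta\lambda)z+\varkappa(1+\eta\lambda)^2z^2+O(z^3)\Big).$$
Hence, uniformly for $0\le v\le C$,
$$\Psi(\eta v)=\Psi_0+\eta^2q_\lambda(v)+O(\eta^3),\qquad\Psi_0:=-\ln(r^{-\beta}M_0)+\tfrac38\eta(1+\eta\lambda).\tag{13}$$

Let $v^*:=v_{b(\lambda)}$, which is bounded by a constant. Every atom of $\rho$ has mass at least $4^{-n}$. By strong concavity, $q_\lambda(v)\le G(\lambda)-4^{-n}/C$ whenever $v\ge0$ and $\|v-v^*\|_\infty=1$. By (13) and the choice of $\eta$, such $v$ satisfy $\Psi(\eta v)<\Psi(\eta v^*)$. By concavity, the supremum of $\Psi(\eta v)$ is attained where $\|v-v^*\|_\infty\le1$. Thus
$$\sup\Phi\le\Psi_0+\eta^2G(\lambda)+O(\eta^3).$$

Conversely, take $u:=\eta v^*+\eta^3$. The event $Z=0$ adds at most $2^{-m}\eta^{-3\beta}\le\eta^3$ to an expectation that is bounded away from zero. So $\Phi(u)=\Psi(u)+O(\eta^3)$, and (13) gives the matching lower bound. Altogether,
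$$\mathrm{OT}_{1,\alpha}(\mu,\mu)=\beta-\beta\ln\beta+\Psi_0+\eta^2G(\lambda)+O(\eta^3).$$

The numbers $M_l$, $\varkappa$, $r$ and $\Psi_0$ can be evaluated to any number of digits in polynomial time. Rounding $r$ to a rational within $\eta^3$ changes the cost, and thus the value, by at most $2\eta^3$. One oracle call with $k=3k_0$ therefore gives $G(\lambda)$ within $O(\eta)$, as required in step 2. ∎

## 5 Conclusion

We have shown that the tractability of unregularized and KL regularized OT on product measures does not extend to any rational Rényi order in between. For products of histograms, the squared Euclidean cost and sufficiently small $\varepsilon$, the regularization error can be approximated in polynomial time to order $\varepsilon d$, and to no better order unless P = NP. For Bernoulli marginals and $\varepsilon=1$, evaluation with exponentially small error is #P-hard.

Two questions remain open. Our results do not exclude an algorithm with inverse polynomial error when the atoms of the factors are listed explicitly, or when $\|c\|_\infty/\varepsilon$ is polynomially bounded. Furthermore, the constants in Theorems 2.1 and 3.1 differ in their dependence on $\alpha$. The optimal dependence would describe how tractability returns at the two ends.

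## Appendix A Additional proofs

*Proof of Proposition 3.1.* By Proposition 2.1 we may take $d=1$ and drop the index. Let $\pi$ be a coupling and $\tau:=\pi(\Gamma^c)$. Then
$$j(z)=\pi(x\le z<y)-\pi(y\le z<x),$$
so $|\pi(z,z+1)-j(z)|\le\tau$. The first marginal constraint now gives $|\pi(z,z)-s(z)|\le2\tau$. Thus all entries of $\pi$ and $\pi^0$ differ by at most $2\tau$. In particular, $\pi^0$ is the only OT plan, which settles $\varepsilon=0$.

Since $\int_0^1(1+\ln\xi)^2\,\mathrm d\xi=1$, we have $|a\ln a-b\ln b|\le|a-b|^{1/2}$ on $[0,1]$. The term $\langle\ln Q,\pi\rangle$ depends only on the marginals, so
$$\mathrm{KL}(\pi\mid Q)\ge\mathrm{KL}(\pi^0\mid Q)-N^2\sqrt{2\tau}.$$
The lower bound on $\Delta_{\varepsilon,1}$ follows from (2) and $2\tau/\varepsilon-N^2\sqrt{2\tau}\ge-\varepsilon N^4/4$. The upper bound follows by inserting $\pi^0$. ∎

*Proof of Lemma 3.3.* Let $k:=q-p$ and $q':=\max\{q,m/2\}$. Then $\overline P_q\le(m+1)P_{q'}$ and $P_p\le P_{q'-k}$. The sequence $r\mapsto P_rP_{r+k}$ is log-concave and invariant under $r\mapsto m-k-r$, so it is maximal at $p_k$. Finally, $P_{p_k+k}$ equals $P_{p_k}$ or $P_{p_k+1}$, and is thus at most $mP_{p_k}$. This proves the first claim.

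For (6), take $k:=m/h$, so that $m-k$ is even. The binary entropy $\mathrm h_2$ satisfies $\mathrm h_2(\xi)\ge4\xi(1-\xi)$, and $\binom m{\xi m}\ge2^{m\mathrm h_2(\xi)}/(m+1)$. Hence $P_{p_k}\ge2^{-m/h^2}/(m+1)$. Moreover, $G_k\ge2^{-m}(h/2)^k\ge2^{-m+m/h}$. Since $(1-\alpha)h\ge4$ and $2^{m/h^2}=K^h$, we obtain
$$Y\gtrsim B^{2-\alpha}K^{-\alpha h}\,2^{-m(1-\alpha)}\,2^{3m/h^2}\ge B^{2-\alpha}2^{-m(1-\alpha)}K^{2h}.\qquad∎$$

*Proof of Lemma 3.4.* Within a chain, $s_i$ is nondecreasing from left to right, and $j_i$ vanishes at the head. This gives $s_i\le\mu_i,\nu_i\le2s_i$.

For $0\le\ell\le n$, level $\ell+1$ has total $s_i$-mass at most $b_iK^{2\ell+3}$. By (4), each of its sites has $s_i\le b_iK^{-h-2(n-1)\ell}$. For $\vartheta\in\{1,1-\alpha\}$, the pairs of $\Gamma_i$ inside this level therefore contribute at most
$$8\,b_i^{1+\vartheta}K^{2\ell+3-\vartheta(h+2(n-1)\ell)}\le8\,b_i^{1+\vartheta}K^{3-\vartheta h}$$
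to $\sum\mu_i(x)\nu_i(y)^\vartheta$, provided that $(1-\alpha)(n-1)\ge1$. Each of the $2(n+1)$ pairs joining two consecutive levels contributes at most $4b_i^{1+\vartheta}K^{-h}$. Each of the two head pairs contributes at most $4b_i^{1+\vartheta}$. Summing and using $\vartheta h\ge4$ proves all three bounds. ∎

## References

[1] Bresch, J., Stein, V.: Interpolating between optimal transport and KL regularized optimal transport using Rényi divergences. arXiv:2404.18834. Statement numbers refer to the revised version.

[2] Cuturi, M.: Sinkhorn distances: Lightspeed computation of optimal transport. In: NeurIPS (2013)

[3] Muzellec, B., Nock, R., Patrini, G., Nielsen, F.: Tsallis regularized optimal transport and ecological inference. In: AAAI (2017)

[4] Terjék, D., González-Sánchez, D.: Optimal transport with $f$-divergence regularization and generalized Sinkhorn algorithm. In: AISTATS (2022)

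[5] Cardoso-Perelló, C., González-Sanz, A., Nutz, M.: Sharp asymptotics for regularized optimal transport. arXiv:2607.18191 (2026)

[6] van Erven, T., Harremoës, P.: Rényi divergence and Kullback-Leibler divergence. IEEE Trans. Inf. Theory 60 (2014)

[7] Taşkesen, B., Shafieezadeh-Abadeh, S., Kuhn, D., Natarajan, K.: Discrete optimal transport with independent marginals is #P-hard. SIAM J. Optim. 33 (2023). arXiv:2203.01161

[8] Altschuler, J.M., Boix-Adserà, E.: Hardness results for multimarginal optimal transport problems. Discrete Optim. 42 (2021)

[9] Kovačević, M., Stanojević, I., Šenk, V.: On the entropy of couplings. Inf. Comput. 242 (2015)

[10] Bhattacharyya, A., Gayen, S., Meel, K.S., Myrisiotis, D., Pavan, A., Vinodchandran, N.V.: On approximating total variation distance. In: IJCAI (2023)

[11] Feng, W., Guo, H., Jerrum, M., Wang, J.: A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. TheoretiCS 2 (2023)

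[12] Feng, W., Liu, L., Liu, T.: On deterministically approximating total variation distance. In: SODA (2024)

[13] Anand, K., Benford, A., Guo, H.: Linear time approximation of the TV distance between product distributions. arXiv:2607.27088 (2026)

[14] Hoffman, A.J.: On simple linear programming problems. In: Convexity, Proc. Sympos. Pure Math. 7 (1963)
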